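# Successive Queries Convexify Controllable Uncertainty: An Exact Solution for Binary Problems with Separable Convex Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract** In optimization under controllable uncertainty, an optimizer pays for queries that narrow the intervals of uncertain costs. Ley, Marx, Merkert, Niemann and Stiller asked which of these multi-level problems can be reduced to few levels or solved in polynomial time. They also found that a query on one parameter can change the worst case of others (*budget deflection*). We show that the convex uncertainty models without such cross effects are exactly those in which the adversary pays a separable penalty.

We solve the penalty model for every binary underlying problem when queries are made one after another. Each of the $n$ elements may have its own menu of priced, partial and repeated queries, provided that their number is bounded, the answers range over convex sets, and the payoffs are bounded and concave in the answers. All levels then collapse to one separable convex minimization over the convex hull of the feasible set. The optimal value equals the worst-case value of an optimizer who knows all answers in advance. For additive query processes with finite menus and polyhedral answers, an optimal policy runs in polynomial time whenever the underlying problem is polynomially solvable. In contrast, selecting a single element is NP-hard if the queries are simultaneous or if the penalty is replaced by a hard budget.

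**Keywords:** Controllable Uncertainty, Robust Optimization, Information Discovery, Multi-Level Optimization, Minimax Theorem, Single-Level Reformulation

# 1 Introduction

## 1.1 Motivation

Surveys, measurements and negotiations reduce uncertainty at a price. Ley et al. [LMM+25] model this as *optimization under controllable uncertainty (OCU)*: a query shrinks the interval of a cost coefficient around a *hedging point*, and the query cost is added to the objective. They study simultaneous queries under budgeted uncertainty and obtain non-linear or mixed-integer single-level reformulations. They ask for further classes in which the number of levels drops, and for polynomially solvable ones.

The natural goal is an analogue of the theorem of Bertsimas and Sim [BS03], by which robust counterparts of tractable binary problems remain tractable. For simultaneous queries under budgeted uncertainty, no such analogue holds unless P = NP [CGOP26]. We obtain one after two changes to the model, both suggested by the discussion in [LMM+25].

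The first change removes the cause of *budget deflection*, the effect that an optimizer queries an unused element to drain the adversary's budget. Ley et al. regard it as an artifact when the uncertainty stems from random events. We show that a convex model has no cross effects between parameters precisely if the adversary pays a separable penalty $\sum_e\psi_e(u_e)$ for the realization $u$. The simplest example is the penalty $\theta\sum_e u_e$ that results from dualizing the budget.

The second change is to make queries *successively*, so that each may depend on earlier answers. Every query then adds two levels to the problem. Nevertheless, our main result (Theorem 3.7) states that for every nonempty $Y\subseteq\{0,1\}^n$ the optimal value is

$$\min_{y\in\operatorname{conv}(Y)}\ \sum_{e\in[n]}J_e(y_e),$$

where $J_e$ is a convex function of one variable that depends only on element $e$. The result covers known and unknown hedging points, continuous and repeated queries, and objectives of either sign. It requires elementwise query cost, a bounded number of queries, convex answer sets, and bounded payoffs that are concave in the answers. We also obtain the following.

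- Knowing all answers in advance does not improve the worst-case value (Theorem 3.7).
- The optimizer loses nothing by keeping only $n+1$ feasible solutions, chosen before the first query (Corollary 3.8).
- For additive processes with finite menus and polyhedral answers, an optimal policy runs in polynomial time, given an oracle for the underlying problem (Theorem 3.11).
- With one query per element, the successive problem arises from the simultaneous one by replacing every summand with its convex envelope (Theorem 4.1).

The policy is simple. Compute an extreme optimal solution of the convex problem. Either one of its coordinates identifies a query that no answer can make unprofitable, or the solution is binary and one can stop.

Neither change suffices alone: each leaves a problem that is NP-hard for selecting one element (Theorems 4.3 and 4.4). In particular, for a fixed hard budget our policy gives an upper bound and not an exact solution.

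**Structure of the paper** After reviewing related work, we define query processes and characterize the models without cross effects in Section 2. Section 3 contains the bounds, the single-level reformulation and the algorithm. Section 4 treats simultaneous queries and hard budgets.

## 1.2 Related work

**Decision-dependent information discovery** Vayanos et al. [VGY25] formulate two- and multi-stage robust problems with binary queries and approximate them by $K$-adaptability. For simultaneous queries, Omer et al. [OPR24] evaluate a fixed query by convexifying the feasible set, an idea we reuse in Theorem 4.1. Chen et al. [CGOP26] prove that choosing a given number of queries under budgeted uncertainty is NP-complete for selecting two elements. They also give polynomial cases for selection. We know of no earlier exact polynomial method for choosing queries with unknown answers that covers all tractable binary problems.

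**Robust optimization with penalties** Charging the adversary for deviations is established in comprehensive robust optimization [BBN06], soft robust optimization [BBB10] and robust satisficing [LSZ23]. For a linear penalty and no queries, one obtains the nominal subproblems of [BS03].

**Stochastic search with inspection costs** The stochastic counterpart of our problem generalizes Pandora's box problem [Wei79]. Index policies are optimal under matroid constraints if each element has one mandatory inspection sequence [Sin18, GJSS19]. Optional inspection is already NP-hard for selecting one element [FLL23]. Chawla et al. [CCHS24] approximate general inspection processes under matroid constraints and describe shortest paths as a major obstacle. Index policies also fail for bandits in which a penalized adversary perturbs distributions [KL16]. Our adversary chooses the answers themselves, so our results do not transfer to these models.

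**Explorable uncertainty** In the line of work started by [Kah91], successive queries are compared with those of a clairvoyant optimizer, scenario by scenario. Our minimax identity compares the two worst-case values.

**Techniques** Our lower bound is a Lagrangian relaxation of the kind used for weakly coupled dynamic programs [Whi80, AM08], where it is generally not tight. Convex envelopes of value functions appear in [AM95], and repeatedly computing extreme points is familiar from iterative rounding [LRS11]. Bounds of $n+1$ solutions are known for $K$-adaptability without queries [HKW15, BK17]. The new step is Lemma 3.4, which makes the Lagrangian bound exact for every binary feasible set.

# 2 Controllable uncertainty with successive queries

We first describe the queries on one element abstractly. We then show how the settings of [LMM+25] fit this description, and explain why separable penalties are the natural models without budget deflection.

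## 2.1 Formalization of the concept

The *underlying problem* has a nonempty feasible set $Y\subseteq\{0,1\}^n$, and we write $P=\operatorname{conv}(Y)$. Every element $e\in[n]$ has its own query process. Table 1 lists the notation.

**Definition 2.1** (Query process)**.** *A* query process *consists of the following.*

*(a) A rooted tree of finite depth, in which a node may have infinitely many children. A node represents the queries made so far on the element, and its children represent the queries available next.*

*(b) For every node $v$, a nonempty convex set $Z_v$ of* answer histories *in a Euclidean space. At the root, this set is a single point. If $w$ is a child of $v$, the points of $Z_w$ have the form $(z,\xi)$ with $z\in Z_v$, and every $z\in Z_v$ occurs.*

*(c) For every node $v$, two concave* charges *$t^0_v,t^1_v\colon Z_v\to\mathbb R$, bounded uniformly over the tree.*

A *state* is a pair $s=(v,z)$ with $z\in Z_v$. The number $t^i(s)=t^i_v(z)$ is the element's contribution to the objective if the optimizer stops in state $s$ and sets $y_e=i$. It includes query cost and penalty. Let $A(s)$ be the set of children of $v$. The query $w\in A(s)$ leads to a state in

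$$S(s,w)=\{(w,(z,\xi))\mid (z,\xi)\in Z_w\}.$$

A *position* is a tuple $\mathbf s=(s_1,\dots,s_n)$ of states. In each position, the optimizer either stops and chooses $y\in Y$, or makes a query that the adversary answers. The problem with *successively controllable uncertainty (SCU)* is given by the recursion

$$V(\mathbf s)=\min\Big\{\min_{y\in Y}\sum_{e\in[n]}t^{y_e}(s_e),\ \inf_{\substack{e\in[n]\\ w\in A(s_e)}}\ \sup_{s'\in S(s_e,w)}V(\mathbf s_{-e},s')\Big\},\tag{SCU}$$

where $\inf\emptyset=\infty$. We write $V^*$ for the value when all processes are at their roots.

A *scenario* $\omega$ fixes all answers in advance. It assigns a history $z_v\in Z_v$ to every node of every tree, such that $z_w$ extends $z_v$ whenever $w$ is a child of $v$. An optimizer who knows $\omega$ has the *clairvoyant value*

$$C(\omega)=\inf_{v_1,\dots,v_n}\ \min_{y\in Y}\ \sum_{e\in[n]}t^{y_e}_{v_e}(z_{v_e}),$$

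where $v_e$ ranges over the tree of element $e$. Since the adversary can answer according to $\omega$, we have $C(\omega)\le V^*$.

| | |
|---|---|
| $Y$, $P$ | feasible set and its convex hull |
| $t^0(s)$, $t^1(s)$ | charge of an unused and a used element |
| $A(s)$, $S(s,w)$ | available queries and their possible results |
| $V^*$, $C(\omega)$ | optimal value and clairvoyant value |
| $\psi_e$ | penalty of element $e$ |
| $J_s$ | local value function (Definition 3.1) |

Table 1: Notation

## 2.2 Variations in modeling

As in [LMM+25], element $e$ has cost $c_e+d_eu_e$ with $u_e\in[0,1]$. A query $x$ has cost $q_e(x)\ge0$ and lower and upper outcomes $\phi^\ell_e(x),\phi^u_e(x)\in[0,1]$, all of which vanish for $x=0$. We assume that $q_e$ is bounded on the available queries. The penalty $\psi_e\colon[0,1]\to\mathbb R$ is continuous and convex with minimum zero. We omit the index $e$ in the examples.

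**Example 2.2** (Unknown hedging points)**.** *The current interval for $u$ is $[l,r]$, initially $[0,1]$. The adversary answers a query $x$ with a hedging point $b\in[l,r]$, and the interval becomes*

$$\big[\,l+\phi^\ell(x)(b-l),\ r-\phi^u(x)(r-b)\,\big].$$

*This may be repeated a bounded number of times, with menus and prices that depend on the element's earlier queries. If $\kappa$ is the query cost paid for the element, the charges are*

$$t^i=\kappa+\max_{u\in[l,r]}\{i(c+du)-\psi(u)\}.$$

*For fixed queries, $l$ and $r$ are affine in the hedging points, so the histories form a polytope. The charges are concave because they arise by partially maximizing a concave function over a convex set.*

We call a query *binary* if $\phi^\ell=\phi^u=1$, so that it reveals $u$.

**Example 2.3** (Known hedging points)**.** *The hedging point $b$ is given. A query $x$, possibly $x=0$, fixes the interval $I=[\phi^\ell(x)b,\,1-\phi^u(x)(1-b)]$, and the adversary then reveals $u\in I$. The charges are*

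$$t^i=q(x)+i(c+du)-\psi(u)+\min_{u'\in I}\psi(u').$$

*The last term exempts the adversary from any penalty that the hedge forces. The charges at the root are those of Example 2.2. Here the optimizer also chooses the order in which the elements are revealed.*

In Example 2.2, $V^*$ is the infimum of all $\tau$ for which some policy guarantees

$$\text{query cost}+\sum_{e}(c_e+d_eu_e)y_e\ \le\ \tau+\sum_e\psi_e(u_e)$$

for all answers and all $u$ in the final intervals. For $\psi_e(u)=\theta u$ with $\theta>0$, this says that one policy costs at most $\tau+\theta\Gamma$ under the budget $\sum_eu_e\le\Gamma$, for every $\Gamma\geq 0$ at once. Thus SCU determines the best guarantee of slope $\theta$ when the budget is unknown.

## 2.3 Budget deflection and separability

A *convex uncertainty model* is a lower semicontinuous convex function $\Psi\colon[0,1]^n\to[0,\infty]$ with minimum zero. It evaluates the uncertain cost $a^\top u$ as

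$$\rho_\Psi(a)=\max_u\{a^\top u-\Psi(u)\}.$$

An uncertainty set corresponds to a model that is zero on the set and infinite elsewhere.

Let $m_e(b)=\min\{\Psi(u)\mid u_e=b\}$. If $m_e(b)<\infty$, fully hedging element $e$ at $b$ gives the model $\Psi^{e,b}$ that equals $\Psi(u)-m_e(b)$ for $u_e=b$ and is infinite otherwise. For uncertainty sets, this is the controllable uncertainty set of [LMM+25].

Budget deflection occurs because such a hedge can change the evaluation of a solution that does not use $e$. The next definition excludes this cause altogether. It is stronger than the absence of deflection in one instance.

**Definition 2.4** (Deflection-free model)**.** *The model $\Psi$ is* deflection-free *if $\rho_{\Psi^{e,b}}(a)=\rho_\Psi(a)$ for all $e$, all $b$ with $m_e(b)<\infty$, and all $a\in\mathbb R^n$ with $a_e=0$.*

**Proposition 2.5.** *A convex uncertainty model is deflection-free if and only if $\Psi(u)=\sum_e\psi_e(u_e)$ for lower semicontinuous convex functions $\psi_e\colon[0,1]\to[0,\infty]$ with minimum zero. In particular, the deflection-free uncertainty sets are the boxes.*

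*Proof.* If $\Psi$ is separable, both sides in Definition 2.4 equal $\sum_{f\ne e}\max_{u_f}\{a_fu_f-\psi_f(u_f)\}$.

Conversely, let $\Psi$ be deflection-free and put $M_e(u_{-e})=\min_{b}\Psi(b,u_{-e})$. If $m_e(b)<\infty$, then $\Psi(b,\cdot)-m_e(b)$ and $M_e$ are proper lower semicontinuous convex functions with the same Fenchel conjugate. Hence they are equal. This gives

$$\Psi(u)=m_e(u_e)+M_e(u_{-e}),$$

which also holds if $m_e(u_e)=\infty$. Let $\Psi(u^0)=0$. Then $m_e(u^0_e)=0$, and so $\Psi(u)=m_e(u_e)+\Psi(u^0_e,u_{-e})$ for all $u$ and $e$. Replacing the coordinates one at a time yields $\Psi(u)=\sum_em_e(u_e)$. □

# 3 Optimization with successive queries

We attach a convex function to every state and use these functions to bound SCU from both sides. We then show that the bounds meet and derive the algorithm.

We use the following case of Fan's minimax theorem [Fan53, Theorem 2]. Let $X$ be compact and convex, let $Z$ be convex, and let both be nonempty. If $f\colon X\times Z\to\mathbb R$ is continuous and convex in $x$ and concave in $z$, then

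$$\min_{x\in X}\sup_{z\in Z}f(x,z)=\sup_{z\in Z}\min_{x\in X}f(x,z).\tag{1}$$

## 3.1 Local value functions

The *convex envelope* of a continuous function $F\colon[0,1]\to\mathbb R$ is its largest convex minorant. It is given by

$$\operatorname{vex}F(p)=\min\{\alpha F(p_1)+(1-\alpha)F(p_2)\mid \alpha,p_1,p_2\in[0,1],\ \alpha p_1+(1-\alpha)p_2=p\}.\tag{2}$$

**Definition 3.1** (Local value function)**.** *For a state $s$ and $p\in[0,1]$, define recursively, starting at the leaves,*

$$\begin{aligned}
L_s(p)&=(1-p)\,t^0(s)+p\,t^1(s),\\
J_s^w(p)&=\sup_{s'\in S(s,w)}J_{s'}(p)\qquad\text{for }w\in A(s),\\
F_s(p)&=\min\Big\{L_s(p),\ \inf_{w\in A(s)}J^w_s(p)\Big\},\\
J_s&=\operatorname{vex}F_s.
\end{aligned}$$

*We write $F_e$ and $J_e$ for these functions at the root of element $e$.*

One can read $p$ as a fractional use of the element. Then $L_s$ is the value of stopping and $J_s^w$ is the value of query $w$. None of these functions depends on $Y$. Let $\Lambda=[\lambda^-,\lambda^+]$ be the smallest closed interval containing $t^1(s)-t^0(s)$ for all states of all elements.

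**Lemma 3.2.** *The functions in Definition 3.1 are well defined, and the following hold for every state $s$.*

*(a) All difference quotients of $J^w_s$, $F_s$ and $J_s$ lie in $\Lambda$.*

*(b) We have $J_s(p)=F_s(p)$ for $p\in\{0,1\}$. If $J_s(p)<F_s(p)$, then $J_s$ is affine in a neighborhood of $p$.*

*(c) For every node $v$ and every $p$, the function $z\mapsto J_{(v,z)}(p)$ is concave on $Z_v$.*

*Proof.* We use induction on the height of the node. All functions inherit the uniform bound on the charges. The slope of $L_s$ lies in $\Lambda$, and pointwise suprema and infima preserve bounds on difference quotients. Hence (a) holds for $J^w_s$ and $F_s$. In particular, $F_s$ is continuous and $J_s$ is defined.

For (b), the endpoints have only trivial representations in (2). If $J_s(p)<F_s(p)$, an optimal representation has $p_1<p<p_2$. On $[p_1,p_2]$, the convex function $J_s$ lies below the chord of $F_s$ and touches it at the interior point $p$. It therefore coincides with the chord.

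The affine functions $F_s(0)+\lambda^-p$ and $F_s(1)-\lambda^+(1-p)$ are minorants of $F_s$, and thus of $J_s$. They touch $J_s$ at $0$ and $1$, respectively. By convexity, all difference quotients of $J_s$ lie in $\Lambda$. This completes (a).

For (c), the function $z\mapsto J^w_{(v,z)}(p)$ is a partial supremum of a concave function over the convex set $Z_w$, so it is concave. Hence $F_{(v,z)}(p)$ is an infimum of concave functions of $z$. By (2), so is $J_{(v,z)}(p)$. □

## 3.2 Bounds for SCU

For a position $\mathbf s$, let

$$\Phi(\mathbf s)=\min_{y\in P}\sum_{e\in[n]}J_{s_e}(y_e).\tag{3}$$

The minimizers form a nonempty compact convex set. We call its extreme points *extreme minimizers*.

**Definition 3.3** (Ripe element)**.** *In position $\mathbf s$, element $e$ is* ripe *at $y\in P$ if $\inf_{w\in A(s_e)}J^w_{s_e}(y_e)=J_{s_e}(y_e)$.*

The envelope $J_s$ can lie strictly below the value of every available action. The following lemma shows that this never leaves the optimizer without a good move.

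**Lemma 3.4.** *Let $y^*$ be an extreme minimizer of (3). If no element is ripe at $y^*$, then $y^*\in Y$ and $\sum_et^{y^*_e}(s_e)=\Phi(\mathbf s)$.*

*Proof.* Since no element is ripe, we have for every $e$ the implication

$$J_{s_e}(y^*_e)=F_{s_e}(y^*_e)\quad\Longrightarrow\quad J_{s_e}(y^*_e)=L_{s_e}(y^*_e).\tag{4}$$

We claim that $J_{s_e}$ is affine near $y^*_e$ whenever $0<y^*_e<1$. If $J_{s_e}(y_e^*)<F_{s_e}(y_e^*)$, this is Lemma 3.2(b). Otherwise, by (4), the convex function $J_{s_e}\le L_{s_e}$ touches the affine function $L_{s_e}$ at an interior point. Then $J_{s_e}=L_{s_e}$, and the claim holds as well.

Suppose that $y^*$ is not a vertex of $P$. Then there is $\delta\ne0$ with $y^*\pm\delta\in P$. Since $P\subseteq[0,1]^n$, we have $\delta_e=0$ whenever $y^*_e\in\{0,1\}$. After scaling $\delta$ down, the claim shows that the objective of (3) is affine on the segment from $y^*-\delta$ to $y^*+\delta$. Its midpoint is a minimizer, so both endpoints are minimizers. This contradicts the extremality of $y^*$.

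Hence $y^*$ is a vertex of $P$ and lies in $Y$. By Lemma 3.2(b) and (4), $J_{s_e}(y^*_e)=L_{s_e}(y^*_e)=t^{y^*_e}(s_e)$ for all $e$. □

**Lemma 3.5** (Upper bound)**.** *Every position satisfies $V(\mathbf s)\le\Phi(\mathbf s)$.*

*Proof.* We use induction on the sum of the heights of the current nodes. Let $y^*$ be an extreme minimizer. If no element is ripe, the optimizer stops and obtains $\Phi(\mathbf s)$ by Lemma 3.4. This covers the base case.

Otherwise, let $e$ be ripe and let $\varepsilon>0$. Choose $w\in A(s_e)$ with $J^w_{s_e}(y^*_e)\le J_{s_e}(y^*_e)+\varepsilon$. For every answer $s'\in S(s_e,w)$, the induction hypothesis gives

$$V(\mathbf s_{-e},s')\le\Phi(\mathbf s_{-e},s')\le J_{s'}(y^*_e)+\sum_{f\ne e}J_{s_f}(y^*_f)\le\Phi(\mathbf s)+\varepsilon.$$

Since $\varepsilon$ is arbitrary, the claim follows. □

For the lower bound, define

$$g_s(\lambda)=\min_{p\in[0,1]}\{J_s(p)-\lambda p\},$$

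and write $g_e$ for this function at the root of element $e$.

**Lemma 3.6** (Lower bound)**.** *For every $\lambda\in\mathbb R^n$,*

$$\sup_\omega C(\omega)\ \ge\ \min_{y\in Y}\lambda^\top y+\sum_{e\in[n]}g_e(\lambda_e).$$

*Proof.* Let $s$ be a state of element $e$. From $J_s\le L_s$ we get

$$t^i(s)\ge g_s(\lambda_e)+i\lambda_e\qquad\text{for }i\in\{0,1\}.\tag{5}$$

Let $w\in A(s)$. The possible answers form a nonempty convex set. By Lemma 3.2, $J_{s'}(p)-\lambda_ep$ is concave in the answer, and continuous and convex in $p$. Thus (1) yields

$$\sup_{s'\in S(s,w)}g_{s'}(\lambda_e)=\min_{p\in[0,1]}\{J^w_s(p)-\lambda_ep\}\ge g_s(\lambda_e).\tag{6}$$

Fix $\varepsilon>0$ and construct a scenario $\omega$ from the roots downwards. By (6), each history can be extended to each child so that $g(\lambda_e)$ decreases by at most $\varepsilon$. Let $D$ be the sum of the depths of the trees. By (5), all nodes $v_1,\dots,v_n$ and all $y\in Y$ satisfy

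$$\sum_et^{y_e}_{v_e}(z_{v_e})\ge\lambda^\top y+\sum_eg_e(\lambda_e)-D\varepsilon.$$

Taking the infimum and letting $\varepsilon$ tend to zero proves the claim. □

## 3.3 Single-level reformulation for SCU

**Theorem 3.7** (Single-level convex problem)**.** *For every nonempty $Y\subseteq\{0,1\}^n$ and all query processes as in Definition 2.1,*

$$V^*=\min_{y\in\operatorname{conv}(Y)}\sum_{e\in[n]}J_e(y_e)=\max_{\lambda\in\Lambda^n}\Big\{\min_{y\in Y}\lambda^\top y+\sum_{e\in[n]}g_e(\lambda_e)\Big\}=\sup_\omega C(\omega).\tag{7}$$

*Proof.* By Lemma 3.2(a), $J_e$ has a subgradient in $\Lambda$ at every point of $[0,1]$. Hence $J_e(p)=\max_{\lambda\in\Lambda}\{g_e(\lambda)+\lambda p\}$. The functions $g_e$ are continuous and concave. Applying (1) to $\lambda^\top y+\sum_eg_e(\lambda_e)$ on $P\times\Lambda^n$ shows that the two middle terms of (7) are equal.

By Lemma 3.6, their common value is at most $\sup_\omega C(\omega)$, which is at most $V^*$. By Lemma 3.5, $V^*$ is at most their common value. □

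The last equality in (7) says that an adversary who must publish all answers before the first query is as strong as one who adapts. It follows that randomized policies do not improve the worst-case expected value either.

**Corollary 3.8.** *There is a set $Y'\subseteq Y$ with $|Y'|\le n+1$ such that SCU has the same value for $Y'$ as for $Y$.*

*Proof.* By Carathéodory's theorem, a minimizer in (7) lies in the convex hull of at most $n+1$ points of $Y$. Apply Theorem 3.7 to these points. □

The convexity of the answer sets is needed. Consider selecting one of two elements with $c=0$, $d=(1,2)$, $\psi_e(u)=2u/5$ and free binary queries. Restricting the answers to $\{0,1\}$ does not change the functions $J_e(p)=(d_ep-2/5)^+$, so the minimum in (7) remains $2/5$. However, querying both elements now guarantees $1/5$.

## 3.4 A polynomial-time optimal policy

For an algorithm, we need a finite encoding of the processes. The following one allows exponentially many query sequences per element.

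**Definition 3.9** (Additive process)**.** *An* additive process *is given by a finite acyclic digraph with a start node, initial charges $(t^0,t^1)\in\mathbb Q^2$, and a finite nonempty set $R_a\subseteq\mathbb Q^2$ for every arc $a$. A query traverses an arc $a$ that leaves the current node. The adversary then adds a point of $\operatorname{conv}(R_a)$ to the pair of charges.*

The tree of paths from the start node is a query process in the sense of Definition 2.1.

**Example 3.10.** *For rational data, the following settings are covered.*

*(a) Examples 2.2 and 2.3 with one query per element, a finite menu and piecewise linear $\psi$. For each query, the pair of charges is a piecewise linear function of the answer, with polynomially many pieces. Let $R_a$ consist of the changes in the charges at its breakpoints and endpoints. Every actual answer lies in $\operatorname{conv}(R_a)$, and the local value functions are unchanged.*

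*(b) Example 2.2 with repeated queries, $\phi^\ell=\phi^u$, $\psi(u)=\theta u$ and a finite list of interval widths. The nodes are the widths. Narrowing from $h$ to $h'$ at price $\kappa$ lets the adversary raise the lower endpoint by some $\xi\in[0,h-h']$. The charges change by*

$$\big(\kappa-\theta\xi,\ \kappa+(d-\theta)\xi-(d-\theta)^+(h-h')\big).$$

**Theorem 3.11.** *Let all processes be additive, and suppose that an oracle returns an optimal solution of $\min_{y\in Y}\lambda^\top y$ for rational $\lambda\in\Lambda^n$. Then $V^*$ and a set $Y'$ as in Corollary 3.8 can be computed in oracle-polynomial time. Afterwards, an optimal policy finds each move without the oracle, in time polynomial in the encoding length of the input and of the (rational) answers received.*

*Proof.* We first compute the local value functions of one element. For an arc $a$, let

$$h_a(p)=\max\{(1-p)\alpha+p\beta\mid(\alpha,\beta)\in R_a\}.$$

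Adding an affine function commutes with taking the convex envelope. By induction, every state $s$ at node $v$ of the digraph therefore satisfies

$$J_s=L_s+K_v,\qquad\text{where}\qquad K_v=\operatorname{vex}\min\Big\{0,\ \min_{a=(v,w)}(h_a+K_w)\Big\}.\tag{8}$$

Let $B_e$ consist of $0$, $1$ and all breakpoints of the functions $h_a$ in $(0,1)$. This set has polynomial size. By induction, each $K_v$ is affine between consecutive points of $B_e$. Indeed, the minimum in (8) is concave on each such interval, so it has the same envelope as its linear interpolation on $B_e$. Thus $K_v$ is obtained from a lower convex hull of $|B_e|$ points.

The coefficients of the convex combinations involved are quotients of differences of points in $B_e$. Let $N$ be a common denominator of all these quotients and of all values $h_a(p)$ with $p\in B_e$. It can be chosen with polynomial encoding length. If the longest path from $v$ has $k$ arcs, the values of $K_v$ on $B_e$ are integer multiples of $N^{-(k+1)}$. Their absolute values are at most $k$ times the largest absolute input number. Hence all $K_v$ are computable in polynomial time. The interval $\Lambda$ is found by shortest and longest path computations.

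By Theorem 3.7, $V^*$ is the value of the linear program

$$\begin{aligned}
\max_{\lambda\in\Lambda^n,\ \gamma,\ \mu}\quad&\mu+\sum_{e\in[n]}\gamma_e\\
\text{s.t.}\quad&\gamma_e\le J_e(p)-\lambda_ep&&\forall e\in[n],\ p\in B_e\\
&\mu\le\lambda^\top y&&\forall y\in Y.
\end{aligned}$$

We separate by checking the explicit constraints and then calling the oracle. The ellipsoid method solves a rational linear program with such a separation oracle in oracle-polynomial time. It also returns polynomially many constraints that define the same optimal value [GLS88, Theorem 6.4.9 and Lemma 6.5.15]. Let $Y''$ be the set of solutions occurring in these constraints. By Theorem 3.7, SCU has value $V^*$ on $Y''$. We solve (3) over $\operatorname{conv}(Y'')$ as an explicit linear program and reduce the resulting convex combination to at most $n+1$ points. These form $Y'$.

The policy repeats the following steps.

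1. Compute the lexicographically smallest minimizer $y^*$ of (3) over $\operatorname{conv}(Y')$.
2. If some element $e$ is at a node $v$ with an arc $a=(v,w)$ such that $h_a(y^*_e)+K_w(y^*_e)=K_v(y^*_e)$, make the query $a$. Otherwise stop and choose $y^*$.

Step 1 requires $n+1$ explicit linear programs and returns an extreme minimizer. Step 2 tests ripeness. As in the proof of Lemma 3.5, now with $\varepsilon=0$, no answer increases $\Phi$. The digraphs are acyclic, so the policy stops. By Lemma 3.4, it then returns a point of $Y'$ with objective value at most $V^*$. □

If $c,d\ge0$ in Example 3.10, then $\Lambda\subseteq\mathbb R_{\ge0}$, and the oracle is called only with non-negative costs. The theorem thus applies to shortest paths and minimum cuts, as well as to matchings, spanning trees and matroid intersection.

## 3.5 Single-level LP for linear penalties

For continuous queries and the dualized budget, the reformulation has a closed form.

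**Corollary 3.12.** *Consider Example 2.2 with one query per element, $\phi^\ell_e=\phi^u_e=\phi_e$, and $\psi_e(u)=\theta u$ with $\theta>0$. For elements with $d_e>\theta$, let*

$$\pi_e=\frac{\theta}{d_e},\qquad\sigma_e=\sup_x\{\theta(1-\pi_e)\phi_e(x)-q_e(x)\},$$

*where $x$ ranges over the available queries and $x=0$. Then*

$$V^*=\min_{y\in P}\ \sum_{e\in[n]}\big(c_e+(d_e-\theta)^+\big)y_e-\sum_{e:\,d_e>\theta}\sigma_e\min\Big\{\frac{y_e}{\pi_e},\frac{1-y_e}{1-\pi_e}\Big\}.$$

*Proof.* Fix an element. The query $x$ with answer $b$ leaves the interval $[\phi(x)b,\ \phi(x)b+1-\phi(x)]$. Hence

$$J^x(p)=q(x)+cp+(1-\phi(x))(d-\theta)^+p+\phi(x)\max_{b\in[0,1]}(dp-\theta)b.\tag{9}$$

If $d\le\theta$, this equals $q(x)+cp$, and so $J(p)=cp$. If $d>\theta$, it equals

$$q(x)+(c+d-\theta)p-\theta(1-\pi)\phi(x)\min\Big\{\frac p\pi,\frac{1-p}{1-\pi}\Big\}.$$

In this case $F$ is concave on $[0,\pi]$ and on $[\pi,1]$, with $F(0)=0$, $F(\pi)=(c+d-\theta)\pi-\sigma$ and $F(1)=c+d-\theta$. Since $\sigma\ge0$, the envelope interpolates these three values linearly. Now apply Theorem 3.7. □

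If the supremum defining $\sigma_e$ is attained, deleting all other queries of element $e$ leaves $V^*$ unchanged. Thus *how much* to query an element is independent of the underlying problem, which determines only whether and when to query it. For shortest paths with $c,d\ge0$, the formula is a minimum cost flow problem with at most two parallel copies of each arc.

# 4 Simultaneous queries and hard budgets

We now undo each of our two changes to the model of [LMM+25].

## 4.1 Simultaneous queries

Let all trees have depth at most one. In the simultaneous problem, the optimizer chooses at most one query per element, then receives all answers, and finally chooses $y\in Y$. Let $V^{\rm sim}$ be its value.

**Theorem 4.1.** *For processes of depth at most one,*

$$V^{\rm sim}=\min_{y\in P}\sum_{e\in[n]}F_e(y_e)\qquad\text{and}\qquad V^*=\min_{y\in P}\sum_{e\in[n]}\operatorname{vex}F_e(y_e).$$

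*Proof.* The second formula is Theorem 3.7. For the first, fix the queries. Given the resulting states $s_e$, the optimizer obtains $\min_{y\in P}\sum_eL_{s_e}(y_e)$. The sum is affine in $y$ and concave in the answers, so (1) lets us exchange this minimum with the supremum over the answers. The supremum then separates by elements. An element with query $w$ contributes the function $J^w$ of its root, and an unqueried element contributes the function $L$ of its root. Taking the infimum over the queries gives $F_e(y_e)$ for each element. □

The benefit of successive queries is therefore exactly the gap between a separable non-convex problem and its termwise convex relaxation. This gap can be large. For a binary query at price $q$ with $c=0$ and $d>\theta=1$, formula (9) gives

$$F(p)=\min\{(d-1)p,\ q+(dp-1)^+\}.\tag{10}$$

**Example 4.2.** *Let $k\ge2$, and let $Y$ consist of $k^2$ parallel paths of two arcs each, with $c=0$, $\theta=1$ and binary queries. The first arc of a path has $d=k^2$ and $q=0$. The second has $d=k$ and $q=1/k$. Weight $1/k^2$ on every path shows that $V^*\le1$.*

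*Now take any $y\in P$. Suppose that the second term in (10) attains the minimum for the second arcs of $j$ paths, and that these paths have total weight $\mu$. Then*

$$\sum_eF_e(y_e)\ge(1-\mu)(k-1)+\frac jk+(k^2\mu-j)^+\ge(1-\mu)(k-1)+k\mu\ge k-1.$$

*Hence $V^{\rm sim}\ge\sqrt{n/2}-1$.*

Both hardness proofs below use the NP-complete problem SUBSET SUM. Given positive integers $a_1,\dots,a_n$ and $T$, it asks whether some subset sums to $T$. We may assume that $\max_ea_e<T\le\sum_ea_e$.

**Theorem 4.3.** *Computing $V^{\rm sim}$ is NP-hard, even for selecting one element with binary queries and $\psi_e(u)=u$.*

*Proof.* Let $Y$ be the set of unit vectors. Put $c_e=0$, $d_e=T/a_e$, $\pi_e=a_e/T$ and $q_e=\pi_e/T$. By (10),

$$F_e(p)=\min\{(d_e-1)p,\ \pi_e/T+d_e(p-\pi_e)^+\}.$$

Since $d_e-1>1/T$, we have $F_e(p)\ge p/T$, with equality exactly for $p\in\{0,\pi_e\}$. Every $y\in P$ satisfies $\sum_ey_e=1$. By Theorem 4.1, $V^{\rm sim}=1/T$ holds if and only if some subset of the $\pi_e$ sums to one. □

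## 4.2 Hard budgets

Finally, let the queries be successive and binary, and let the adversary pay no penalty. Instead, the realization must agree with the answers and lie in the set $\{u\in[0,1]^n\mid\sum_eu_e\le\Gamma\}$.

The minimax identity fails in this model. Consider selecting one of three elements with $c_e=0$, $d_e=1$, $q_e=1/2$ and $\Gamma=1$. An optimizer who knows the answers pays at most $1/2+1/3$. An adaptive adversary forces a cost of at least $1$ by answering the first query with $1/2$.

The next proof measures the budget needed to push the cost above a threshold, as in [CGOP26]. It uses a telescoping sum familiar from scheduling with rejection [EKK+03].

**Theorem 4.4.** *With successive binary queries and a hard budget, computing the optimal value is NP-hard, even for selecting one element with $\Gamma=1$.*

*Proof.* Given an instance of SUBSET SUM, put

$$M=\sum_ea_e,\qquad W=2M,\qquad R=W+T,\qquad K=WR+T^2/2,\qquad H=M+R.$$

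Element $e\in[n]$ has $q_e=a_e$, $c_e=M-a_e/2$ and $d_e=K/a_e$. An additional element $0$ has $q_0=H+1$, $c_0=M$ and $d_0=K/W$. We show that the optimal value is at most $H$ if and only if some subset sums to $T$.

Suppose that query cost $\kappa$ has been paid. Selecting $e\in[n]$, respectively element $0$, gives total cost $H+\eta$ exactly if

$$Ku_e=a_e(R+\eta+a_e/2-\kappa),\qquad\text{respectively}\qquad Ku_0=W(R+\eta-\kappa).\tag{11}$$

Let $e_1,\dots,e_k\in[n]$ be queried in this order, with cumulative costs $\kappa_0=0,\kappa_1,\dots,\kappa_k=\kappa$. Since $a_{e_j}(\kappa_j-a_{e_j}/2)=(\kappa_j^2-\kappa_{j-1}^2)/2$, we have

$$\sum_{j=1}^ka_{e_j}(R+a_{e_j}/2-\kappa_j)+W(R-\kappa)=K-\frac{(\kappa-T)^2}2.\tag{12}$$

Assume that some subset sums to $T$. The optimizer queries its elements and stops as soon as selecting the element just queried gives total cost at most $H$. If this never happens, every $Ku_{e_j}$ exceeds its summand in (12). As $\kappa=T$ and the budget is one, we get $Ku_0<W(R-T)$. By (11), selecting element $0$ then gives total cost less than $H$.

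Assume now that no subset sums to $T$, and let $\eta=1/(6M)$. Querying element $0$ already costs more than $H$, so we consider only other queries. The adversary answers each of them according to (11), where $\kappa$ includes the price of that query. At all times, $(\kappa-T)^2\ge1$, $R-\kappa\ge M$ and $\eta(\kappa+W)\le1/2$. By (12), $K$ times the remaining budget is

$$W(R-\kappa)+\frac{(\kappa-T)^2}2-\eta\kappa\ \ge\ W(R+\eta-\kappa)>0.$$

Hence the answers are feasible, and the remaining budget suffices to raise the total cost of selecting element $0$ to $H+\eta$. It also suffices for any unqueried $e\in[n]$, because

$$a_e(R+\eta+a_e/2-\kappa)\le M(R+\eta-\kappa+M/2)\le W(R+\eta-\kappa).$$

Selecting a queried element costs at least $H+\eta$ in total, since the query cost only grows. Thus the optimal value exceeds $H$. □

# 5 Conclusion and outlook

For binary underlying problems, successive queries against a separable convex penalty reduce to a single convex problem. The queries of each element are summarized by one function of one variable, and the feasible set enters only through its convex hull. For additive processes, this yields an optimal policy in polynomial time whenever the underlying problem is tractable. This is a broad polynomially solvable class of the kind sought in [LMM+25]. The hardness results locate two separate sources of difficulty in the original model: choosing all queries at once, and coupling the elements through a budget.

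Two questions remain open. Lemma 3.4 uses that each element meets the underlying problem in one binary variable, and it is unclear which integer problems or joint queries admit a similar result. Moreover, Theorem 3.7 covers repeated queries with non-linear penalties, but we do not know whether their local value functions can be computed exactly in polynomial time.
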